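# Sharp Averaging Horizons in the Hybrid Steepest Descent Method for Common Fixed Point Problems of a Nonexpansive Semigroup and a Nonexpansive Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a relaxed hybrid steepest descent method in a real Hilbert space. Each step applies a nonexpansive mapping and then the mean of a nonexpansive semigroup over $[0,t_n]$, where $t_n\to\infty$. The step sizes $\varepsilon_n$ tend to zero and are not summable. The mapping and the semigroup are assumed only to have a common fixed point. We show that averaging for too long can produce a wrong limit, even in the plane, and that the normal cones of the fixed point set of the semigroup determine how long is safe. Every nonempty closed convex set belongs to one of three explicit types. If $\varepsilon_nt_n\to L\in[0,\infty]$, then strong convergence to the solution, for all data with the given fixed point set, holds for every $L$ in type I, exactly for $L<\infty$ in type II, and exactly for $L=0$ in type III. In finite dimensions we also give a necessary and sufficient condition when $\varepsilon_nt_n$ has no limit.

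## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $S:C\to C$ be nonexpansive, with fixed point set $F(S)$, and let $D:C\to H$ be $\eta$-strongly monotone and $\kappa$-Lipschitzian.

**Definition 1.** A family $\Gamma=\{T(s):s\ge0\}$ of nonexpansive self-mappings of $C$ is a *nonexpansive semigroup* if $T(0)=I$, $T(s+h)=T(s)T(h)$, and each orbit $s\mapsto T(s)x$ is continuous. Its common fixed point set is $F(\Gamma)$, and its mean with *horizon* $t>0$ is
$$K_tx=\frac1t\int_0^tT(s)x\,ds. \tag{1}$$

Suppose that $\Theta:=F(\Gamma)\cap F(S)\ne\emptyset$. Our problem is to compute the unique $z\in\Theta$ with
$$\langle Dz,p-z\rangle\ge0,\qquad\forall p\in\Theta. \tag{2}$$

Baillon and Brezis [1] proved that $K_tx$ converges weakly to a point of $F(\Gamma)$. In 1997, Shimizu and Takahashi [2] obtained strong convergence by using such means in an anchored iteration, for a semigroup and for two commuting mappings. For a single nonexpansive mapping, Yamada [3] introduced the hybrid steepest descent method
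$$x_{n+1}=(I-\varepsilon_nD)Sx_n. \tag{3}$$

In 2010, Cianciaruso, Marino, and Muglia [4] applied the mean after the resolvent of an equilibrium problem; see [5, 6] for related schemes with amenable semigroups. In 2013, Che and Pan [7] applied it after a mapping generated by strict pseudocontractions $T_i$, and followed it by descent, viscosity, and relaxation steps. They identified weak cluster points with the help of the hypothesis
$$T_i(F(\Gamma))\subset F(\Gamma). \tag{4}$$
The inner mappings in [4, 7] are also averaged, whereas the mapping in (3) is an arbitrary nonexpansive one. What happens when neither averagedness nor (4) is available?

To isolate this question, we consider the scheme
$$
\begin{aligned}
w_n&=K_{t_n}Sx_n,\\
y_n&=P_C(w_n-\varepsilon_nDw_n),\\
x_{n+1}&=\gamma_nx_n+(1-\gamma_n)y_n,
\end{aligned}\tag{5}
$$
with $x_1\in C$. The following conditions are in force throughout:

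- (C1) $\varepsilon_n\in(0,1)$, $\varepsilon_n\to0$, and $\sum\varepsilon_n=\infty$;
- (C2) $t_n>0$ and $t_n\to\infty$;
- (C3) $\gamma_n\in[c_1,c_2]\subset(0,1)$.

**Example 2.** Let $C$ be the closed upper half-plane, and put
$$T(s)(re^{i\theta})=re^{i\max\{\theta-s,0\}},\qquad0\le\theta\le\pi.$$
These mappings preserve radii and do not increase angles between points, so they form a nonexpansive semigroup. Take $S(\xi,\zeta)=(-\xi,0)$ and $Dx=x-(1,0)$. Then $\Theta=\{0\}$.

For $t\ge\pi$ and $\xi\ge0$, we have $K_tS(\xi,\zeta)=\xi(1-\pi/t,\,2/t)$. If $x_1=0$ and $t_n\ge\pi$, the first coordinate of $x_n$ therefore satisfies
$$\xi_{n+1}=\gamma_n\xi_n+(1-\gamma_n)\big[(1-\varepsilon_n)(1-\pi/t_n)\xi_n+\varepsilon_n\big],$$
and the second coordinate tends to zero. If $\varepsilon_nt_n\to L$, Lemma 4 below gives
$$x_n\to\Big(\frac L{L+\pi},0\Big), \tag{6}$$
where the fraction is $1$ for $L=\infty$. So even the choice $\varepsilon_n\sim1/n$, $t_n\sim n$ gives a wrong answer.

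This failure is governed by the shape of $F(\Gamma)$. For a nonempty closed convex set $E\subset H$ and $p\in E$, write $N_E(p)=\{\nu:\langle\nu,p-q\rangle\ge0\ \forall q\in E\}$.

**Definition 3.** A pair $(p,q)\in E\times E$ is a *corner pair* if $N_E(p)\neq\{0\}$ and, as $\nu$ ranges over the unit vectors of $N_E(p)$,
$$0=\inf_\nu\,\langle\nu,p-q\rangle<\sup_\nu\,\langle\nu,p-q\rangle. \tag{7}$$
The set $E$ is of *type III* if it has a corner pair. It is of *type II* if it is an affine subspace of positive dimension and infinite codimension. Otherwise it is of *type I*. Affine subspaces have no corner pairs, so the types are disjoint.

Call the control sequences *admissible for $E$* if (5) converges strongly to $z$ for all $C,\Gamma,S,D,x_1$ as above with $F(\Gamma)=E$. In this paper, we prove the following classification when $\varepsilon_nt_n\to L\in[0,\infty]$.

| Type of $E$ | Examples | Admissible exactly when |
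|---|---|---|
| I | balls, half-spaces, smooth convex bodies | always |
| II | a line in $\ell^2$ | $L<\infty$ |
| III | orthants and simplices in $\mathbb R^d$, $d\ge2$ | $L=0$ |

In particular, $\varepsilon_nt_n\to0$ can replace (4) for every nonexpansive $S$. For subgradient flows no restriction on $\varepsilon_nt_n$ is needed. The convergence results impose no condition on the differences of the control sequences.

Ratios of control sequences are known to select the limit in hierarchical fixed point schemes [8]. As far as we know, neither the restriction on the horizon nor its dependence on $F(\Gamma)$ has been studied before.

## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$, and $\dot u$ is the right derivative of a curve $u$. A mapping is *averaged* if it equals $(1-\alpha)I+\alpha V$ with $V$ nonexpansive and $0<\alpha<1$. We begin with two known lemmas.

**Lemma 4** (see [9]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\mu_n)a_n+\mu_n\chi_n$, where $\mu_n\in(0,1)$, $\sum\mu_n=\infty$, and $\limsup\chi_n\le0$. Then $a_n\to0$.*

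**Lemma 5** (see [10]).

1. *Every monotone subset of $H\times H$ has a maximal monotone extension. The resolvents $(I+A)^{-1}$ of maximal monotone operators are exactly the firmly nonexpansive mappings of $H$ into itself.*
2. *If $A,B$ are maximal monotone and $\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}B\ne\emptyset$, then $A+B$ is maximal monotone. A maximal monotone operator with bounded range has domain $H$.*
3. *If $A$ is maximal monotone, then $-A$ generates a nonexpansive semigroup on $\overline{\operatorname{dom}}\,A$ with fixed point set $A^{-1}0$. Every Lipschitz curve with $-\dot u\in Au$ almost everywhere is an orbit.*
4. *If $A=\partial\varphi$, with $\varphi$ proper, convex, lower semicontinuous, and minimal at $0$, then this semigroup, the subgradient flow of $\varphi$, satisfies $2s(\varphi(T(s)x)-\varphi(0))\le\|x\|^2-\|T(s)x\|^2$ for $s>0$.*

The next lemma is a quantitative form of Opial's argument.

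**Lemma 6.** *Let $V_n:C\to C$ be nonexpansive and converge pointwise to $V$. If $a_n\in C$, $a_n\rightharpoonup a$, $V_na_n\rightharpoonup b$, and $\|a_n\|-\|V_na_n\|\to0$, then*
$$\|b-Va\|^2\le\|b\|^2-\|a\|^2.$$

*Proof.* Expanding $\|V_na_n-V_na\|^2\le\|a_n-a\|^2$ and passing to the limit gives $\|Va\|^2-2\langle b,Va\rangle\le-\|a\|^2$. Add $\|b\|^2$. □

**Lemma 7.** *Let $A$ be maximal monotone with $A^{-1}0=E\ne\emptyset$, and let $u:[0,\infty)\to H$ be Lipschitz with $-\dot u\in Au$ almost everywhere. Then $u$ is an orbit of a nonexpansive semigroup $\Gamma$ on all of $H$ with $F(\Gamma)=E$.*

*Proof.* Let $Y$ be a closed ball about $0$ whose radius exceeds the Lipschitz constant of $u$. By Lemma 5(2), $(A^{-1}+N_Y)^{-1}$ is maximal monotone with domain $H$. Its graph contains the same pairs $(x,a)$ with $a\in\operatorname{int}Y$ as that of $A$. Apply Lemma 5(3). □

**Lemma 8.** *If a nonempty closed convex set $E$ is not affine and has no corner pair, then its closed affine hull is $H$.*

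*Proof.* Assume $0\in E$ and put $M=\overline{\operatorname{span}}\,E$. Choose $x\in M\setminus E$ and let $p=P_Ex$. The nonzero normal $x-p$ belongs to $M$, so $\langle x-p,p-q\rangle>0$ for some $q\in E$. A unit vector of $M^\perp$ would be normal at $p$ and orthogonal to $p-q$, making $(p,q)$ a corner pair. Hence $M=H$. □

**Remark 9.** A set whose nonzero normal cones are all rays is of type I. In $\mathbb R^d$ the infimum in (7) is attained, so $(p,q)$ is a corner pair exactly when
$$\{0\}\ne N_E\big(\tfrac{p+q}2\big)\ne N_E(p).$$
Thus strictly convex bodies in $\mathbb R^d$ are of type I. A polyhedron is of type III unless it is an affine subspace, a half-space, or a slab: use Lemma 8 if its interior is empty, and two adjacent facets otherwise.

## 3. Main Results

We first prove five lemmas. The first identifies weak cluster points, and the other four construct the counterexamples.

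**Lemma 10.** *Let $p\in\Theta$ and $t_n\to\infty$. Let $\{x_n\}$ be any sequence in $C$ with $x_n\rightharpoonup\omega$ and $x_n-w_n\to0$, where $w_n=K_{t_n}Sx_n$. Put $d_n=\|x_n-p\|^2-\|w_n-p\|^2$. Then $\omega\in\Theta$ in each of the following cases:*

- *(i) $F(\Gamma)$ is of type I;*
- *(ii) $F(\Gamma)$ is affine and $\sup t_nd_n<\infty$;*
- *(iii) $t_nd_n\to0$;*
- *(iv) $\Gamma$ is a subgradient flow;*
- *(v) $S$ is averaged, or $S(F(\Gamma))\subset F(\Gamma)$.*

*Proof.* Translate so that $p=0$, and write
$$E=F(\Gamma),\qquad Q=-N_E(0),\qquad v_n=Sx_n,\qquad u_n(s)=T(s)v_n.$$
After passing to a subsequence, $\|x_n\|\to r$ and $u_n(s)\rightharpoonup u(s)$ for every rational $s\ge0$. Put $v=u(0)$. Note that $0\le d_n\to0$.

*Step 1. Relations between the weak limits.* Since $\|u_n(s)\|\le\|x_n\|$,
$$\int_0^{t_n}\|u_n(s)-w_n\|^2ds=\int_0^{t_n}\|u_n(s)\|^2ds-t_n\|w_n\|^2\le t_nd_n. \tag{8}$$
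Average the inequality
$$\|T(h)w_n-w_n\|\le\|w_n-u_n(s)\|+\|u_n(s+h)-w_n\|$$
over $s\in[0,t_n-h]$. By (8), the result is at most $2t_n\sqrt{d_n}/(t_n-h)$, which tends to zero. Lemma 6 gives $\omega\in E$.

For $q\in E$, the function $s\mapsto\|u_n(s)-q\|$ is nonincreasing. Hence
$$\|w_n-q\|\le\|u_n(s)-q\|+\frac s{t_n}\|v_n-q\|.$$
The choice $q=0$ shows that $\|u_n(s)\|\to r$ for each $s$. For general $q$, squaring these two comparisons and taking limits gives
$$u(s+h)-u(s)\in Q,\qquad\omega-u(s)\in Q \tag{9}$$
for rational $s,h\ge0$. Lemma 6 also gives
$$\|v-S\omega\|^2\le\|v\|^2-\|\omega\|^2, \tag{10}$$
$$\|u(s+h)-T(h)u(s)\|^2\le\|u(s+h)\|^2-\|u(s)\|^2. \tag{11}$$
Thus $\|u(s)\|$ is nondecreasing and $\|\omega\|\le\|v\|\le\|u(s)\|$. By (10), it is enough to prove $v=\omega$. We also note that
$$g\in E,\quad\omega-g\in Q,\quad\|g\|\ge\|\omega\|\quad\Longrightarrow\quad g=\omega, \tag{12}$$
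because $\|\omega-g\|^2=\|\omega\|^2-\|g\|^2-2\langle\omega-g,g\rangle$.

*Step 2. Cases (ii) and (iii).* Let $\Lambda=\limsup t_nd_n$ and fix $h>0$. By (8), for large $n$ there is $s_n\in[0,h]$ with $\|u_n(s_n)-w_n\|^2\le t_nd_n/h$. Along a further subsequence, $s_n\to s$ and $u_n(s_n)\rightharpoonup b$. Since $\|u_n(s_n)\|\to r$, Lemma 6 applies to $V_n=T(s_n)$, and
$$\|b-\omega\|^2\le\Lambda/h,\qquad\|b-T(s)v\|^2\le\|b\|^2-\|v\|^2.$$

In case (iii), $b=\omega$, so $T(s)v=\omega$ for some $s\in[0,h]$. Letting $h\to0$ gives $v=\omega$.

In case (ii), $\|v\|\le\|b\|\le\|\omega\|+\sqrt{\Lambda/h}$ for every $h$, so $\|v\|\le\|\omega\|$. Here $Q=E^\perp$, and (9) gives $\|v\|^2=\|\omega\|^2+\|v-\omega\|^2$. Again $v=\omega$.

*Step 3. Case (i).* If $E=\{0\}$, then $\omega=0\in\Theta$.

Suppose that $E$ is a subspace of finite codimension. The inequalities $\|T(s)x-q\|\le\|x-q\|$, $q\in E$, force $P_ET(s)x=P_Ex$. Therefore
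$$\|P_{E^\perp}v_n\|^2=\|P_{E^\perp}w_n\|^2+\|v_n\|^2-\|w_n\|^2\to0.$$
So $v\in E$, and (9) gives $v=\omega$.

It remains to treat a nonaffine $E$ without corner pairs. Each $q\in E$ is either orthogonal to $Q$ or satisfies
$$\langle m,q\rangle\ge c\|m\|,\qquad\forall m\in Q, \tag{13}$$
for some $c>0$. At least one $q\in E$ satisfies (13). This is trivial if $Q=\{0\}$, and follows from Lemma 8 otherwise. For this $q$, (9) gives
$$c\|u(s+h)-u(s)\|\le\langle u(s+h),q\rangle-\langle u(s),q\rangle.$$
The bounded monotone function $\langle u(s),q\rangle$ converges, so $u(s)$ converges strongly to some $g$ as $s\to\infty$. By (11) and continuity of orbits, $g\in E$. Then (12) gives $g=\omega$. It follows that $\|u(s)\|\equiv\|\omega\|$, and (11) gives $u(s)=T(s)v$.

By continuity, for every real $s\ge0$,
$$\omega-T(s)v\in Q,\qquad\tfrac12\|\omega-T(s)v\|^2=\langle\omega-T(s)v,\omega\rangle.$$
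If $\omega\perp Q$, this yields $v=\omega$. Otherwise (13) holds with $q=\omega$ and some $c>0$, so $\|\omega-T(s)v\|$ never lies in $(0,2c)$. This function is continuous and tends to zero. It therefore vanishes identically, and $v=\omega$.

*Step 4. Cases (iv) and (v).* In case (iv), Lemma 5(4) and weak lower semicontinuity give $u(s)\in E$ for rational $s>0$. By (12), $u(s)=\omega$. Then (11) gives $T(s)v=\omega$, and we let $s\to0$.

Case (v) is standard. If $S$ is averaged, then $\|x_n\|-\|Sx_n\|\to0$ implies $x_n-v_n\to0$, so $v=\omega$. If $S\omega\in E$, then $\|w_n-S\omega\|\le\|x_n-\omega\|$, and Opial's property gives $S\omega=\omega$, as in [7]. □

We next show that every corner pair supports a motion on a sphere, as in Example 2.

**Lemma 11.** *Let $(0,q)$ be a corner pair of $E$, and put $Q=-N_E(0)$. There is a nonconstant Lipschitz curve $u:[0,\infty)\to H$, equal to $q$ after a finite time, and a constant $c>0$ such that, for all $s,r\ge0$,*
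$$\|u(s)\|=\|q\|,\qquad\dot u(s)\in Q, \tag{14}$$
$$\langle\dot u(s)-\dot u(r),u(r)-u(s)\rangle\ge0, \tag{15}$$
$$\langle\dot u(s),q-u(s)\rangle\ge c\|q-u(s)\|^2. \tag{16}$$

*Proof. Step 1. A circular arc.* Let $m,m'\in Q$ be unit vectors at angle $\alpha\in(0,\pi)$, and suppose that $\langle b,m'\rangle=0<\langle b,m\rangle$. Write $m=\cos\alpha\,m'+\sin\alpha\,e$, with $e\perp m'$ a unit vector. Put $\rho=\langle b,m\rangle/\sin\alpha$ and
$$b(\theta)=b-\rho e+\rho(\cos\theta\,e-\sin\theta\,m').$$
As $\theta$ decreases from $\alpha$ to $0$, this arc stays on the sphere of radius $\|b\|$ about $0$. It runs from $Ub$ to $b$, where $U$ rotates $\operatorname{span}\{m,m'\}$, sends $m'$ to $m$, and fixes the orthogonal complement. Its unit tangent is
$$\tau(\theta)=\frac{\sin\theta}{\sin\alpha}\,m+\frac{\sin(\alpha-\theta)}{\sin\alpha}\,m'\in Q. \tag{17}$$
The chord from $b(\theta)$ to $b(\theta')$, $\theta'<\theta$, equals $2\rho\sin\frac{\theta-\theta'}2\,\tau(\frac{\theta+\theta'}2)$. It thus makes an angle at most $\alpha/2$ with $\tau(\theta)$. At constant speed, (15) holds with equality within the arc, because the velocity field is affine with skew linear part.

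If the infimum in (7) is attained, choose $m,m'$ with $\langle q,m'\rangle=0<\langle q,m\rangle$ and take $b=q$. Traverse the arc at unit speed and stop at $q$. The angle bound gives (16), and hence also (15) when one of the times is after the stop.

*Step 2. Infinitely many arcs.* Now suppose that the infimum is not attained. Choose unit vectors $m_k\in Q$ with $0<a_k:=\langle m_k,q\rangle\to0$. Since $Q\cap q^\perp=\{0\}$, we have $m_k\rightharpoonup0$. Passing to a subsequence, assume
$$|\langle m_i,m_j\rangle|\le0.1\quad(i\ne j),\qquad a_{k+1}\le a_k/1000.$$
Let $U_k$ be the rotation from Step 1 for $m=m_k$, $m'=m_{k+1}$. The projection of $q$ onto its plane has squared norm at most $(a_k^2+a_{k+1}^2)/0.9$, so $\|U_kq-q\|\le3a_k$. Hence the limits
$$b_k=\lim_{N\to\infty}U_kU_{k+1}\cdots U_Nq$$
exist and satisfy
$$b_k=U_kb_{k+1},\qquad\|b_k\|=\|q\|,\qquad\|b_k-q\|\le4a_k.$$
Since $U_k\cdots U_Nm_{N+1}=m_k$, we also have $\langle b_k,m_k\rangle=\lim a_{N+1}=0$. Moreover, $|\langle b_{k+1},m_k\rangle-a_k|\le0.004a_k$.

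Step 1 therefore supplies an arc from $b_k$ to $b_{k+1}$. Its angle lies in $[1.47,1.68]$ and its radius in $[0.99a_k,1.02a_k]$. In particular, its length is at most $2a_k$, and a chord spanning at least half of it has length at least $a_k/2$. Such a chord is at least $100$ times as long as all later arcs together.

*Step 3. An angle estimate.* Let $\tau$ be the unit tangent at a point $x$ of arc $k$. We claim that every later point $x'$, including $q$, satisfies
$$\langle\tau,x'-x\rangle\ge\tfrac14\|x'-x\|. \tag{18}$$
Within one arc, this holds with constant $\cos0.84>1/2$. Otherwise put $f=b_{k+1}-x$, so that $\langle\tau,f\rangle\ge\|f\|/2$.

If $x$ lies in the first half of arc $k$, then $\|x'-b_{k+1}\|\le\|f\|/100$, and (18) follows.

If $x$ lies in the second half, write $x'-x=f+f'+f''$. Here $f'$ is the chord of the part of arc $k+1$ traversed before reaching $x'$. Either $f''=0$ or $f'$ spans that whole arc, so $\|f''\|\le\|f'\|/100$. By (17), $\tau$ and $f'$ are nonnegative multiples of $m_{k+1}+\lambda m_k$ and $m_{k+1}+\lambda'm_{k+2}$, with $\lambda,\lambda'\in[0,1]$. Thus $\langle\tau,f'\rangle\ge(0.7/2.2)\|f'\|$. Consequently,
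$$\langle\tau,x'-x\rangle\ge0.3(\|f\|+\|f'\|),\qquad\|x'-x\|\le1.01(\|f\|+\|f'\|),$$
which proves (18).

*Step 4. The parametrization.* Traverse arc $k$ at speed $4^{-k}$. The total time is at most $\sum2a_k4^k<\infty$; afterwards stay at $q$. If $u(s)$ is on arc $k$ and $u(r)$ on arc $l>k$, then (18) bounds the left side of (15) below by
$$(4^{-k-1}-4^{-l})\|u(r)-u(s)\|\ge0.$$
On arc $k$ we have $\|q-u(s)\|\le3a_k$, and $4^ka_k$ is bounded. So (18) with $x'=q$ gives (16), and with it the remaining case of (15). □

**Lemma 12.** *The curve in Lemma 11 is an orbit of a nonexpansive semigroup $\Gamma$ on $H$ with $F(\Gamma)=E$.*

*Proof.* The difficulty is to avoid additional fixed points. Put $B=I-P_E$ and, for $j\ge1$,
$$X_j=\{x\in H:\langle j^{-1}Bx+\dot u(s),x-u(s)\rangle\ge0\ \ \forall s\ge0\}.$$
By (14), $E\subset X_j$. By (15) and the monotonicity of $B$, the set
$$\{(u(s),-\dot u(s)):s\ge0\}\cup\{(x,j^{-1}Bx):x\in X_j\}$$
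is monotone. Extend it to a maximal monotone operator $A_j$, with resolvent $J_j$.

The mapping $J=\sum_j2^{-j}J_j$ is firmly nonexpansive, so it is the resolvent of a maximal monotone operator $A$. Every pair common to all $A_j$ belongs to $A$. In particular, $-\dot u(s)\in Au(s)$ and $E\subset A^{-1}0$. Since
$$\|Jx\|^2\le\sum_j2^{-j}\|J_jx\|^2\le\|x\|^2-\sum_j2^{-j}\|x-J_jx\|^2,$$
every zero of $A$ is a zero of each $A_j$.

Suppose that $g\notin E$ is such a zero, and put $x^0=(g+P_Eg)/2$. Then $\langle Bx^0,x^0-g\rangle=-\|Bg\|^2/4<0$. For sufficiently small $\theta>0$, the point $x=(1-\theta)x^0+\theta q$ still satisfies
$$\langle Bx,x-g\rangle<0. \tag{19}$$
Both $g$ and $P_Eg$ are zeros of $A_1$, so $\langle\dot u(s),x^0-u(s)\rangle\ge0$. Writing $\delta=\|q-u(s)\|$, we obtain from (16) and the projection inequality that
$$\langle\dot u(s),x-u(s)\rangle\ge\theta c\delta^2,\qquad\langle Bx,x-u(s)\rangle\ge\|Bx\|^2-\delta\|Bx\|\ge-\delta^2/4.$$
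Thus $x\in X_j$ whenever $j\ge1/(4\theta c)$. The monotonicity of $A_j$ now contradicts (19). Hence $A^{-1}0=E$, and Lemma 7 applies. □

For type II we use a $C^1$ curve $\psi:[0,\infty)\to E^\perp$ with
$$\langle\psi(a),\psi(b)\rangle=e^{-(a-b)^2}.$$
To obtain one, embed $L^2(\mathbb R)$ isometrically in $E^\perp$ and take $\psi(a)=\pi^{-1/4}e^{-(\,\cdot\,-2a)^2/2}$. This curve has constant speed and tends weakly to $0$. Both the curve and the last argument in the next proof are borrowed from Bauschke and Tung [11], who used them for firmly nonexpansive iterates.

**Lemma 13.** *Let $E$ be a closed subspace of infinite codimension and let $q\in E$. Let $\sigma:[0,\infty)\to[0,\infty)$ be Lipschitz, concave, increasing, and unbounded, with $\sigma(0)=0$. Then $u(s)=q+\psi(\sigma(s))$ is an orbit of a nonexpansive semigroup $\Gamma$ on $H$ with $F(\Gamma)=E$.*

*Proof.* The vector $\dot u(s)$ is orthogonal to $E$ and to $u(s)$. By concavity,
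$$\langle\dot u(s)-\dot u(r),u(r)-u(s)\rangle=-2(\sigma(s)-\sigma(r))(\dot\sigma(s)-\dot\sigma(r))e^{-(\sigma(s)-\sigma(r))^2}\ge0.$$
So some maximal monotone operator $A_1$ contains $E\times\{0\}$ and all pairs $(u(s),-\dot u(s))$.

The closed convex set $Z=E+\overline{\operatorname{conv}}\,\psi([0,\infty))$ contains $E$ and the curve $u$. Hence the maximal monotone operator $A=A_1+I-P_Z$ contains the same pairs.

If $0\in Ax$, then monotonicity of $A_1$ against $(0,0)$ gives
$$0\ge\langle x-P_Zx,x\rangle\ge\|x-P_Zx\|^2.$$
Thus $x\in Z$ and $0\in A_1x$, which implies $\langle\dot u(s),x\rangle\ge0$. The function $a\mapsto\langle\psi(a),x\rangle$ is therefore nondecreasing with limit zero, and so is nonpositive. Since $P_{E^\perp}x\in\overline{\operatorname{conv}}\,\psi([0,\infty))$, we get $\|P_{E^\perp}x\|^2\le0$. Hence $A^{-1}0=E$, and Lemma 7 applies. □

Below, a *sequence of windows* means a sequence of finite integer intervals $I_j$ with $\min I_j\to\infty$ and $\inf_j\sum_{n\in I_j}\varepsilon_n>0$.

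**Lemma 14.** *Let $\Gamma$ be a nonexpansive semigroup on $H$ with $0,q\in F(\Gamma)$ and $q\neq0$. Let $u(s)=T(s)v$ be a nonconstant orbit with $\|u(s)\|\equiv R$ and $\langle u(s),q\rangle\to\|q\|^2$. Put*
$$Sx=\min\{1,\|x\|/R\}\,v,\qquad Dx=x-q.$$
*Then $S$ is nonexpansive and $\Theta=\{0\}$. Suppose further that there are a constant $\Lambda$, a sequence of windows $I_j$, and vectors $g_j$ with $\|g_j\|=R$ and $\langle g_j,q\rangle\ge R^2/2$, such that*
$$\sum_{n\in I_j}\frac1{t_n}\int_0^{t_n}\|u(s)-g_j\|^2ds\le\Lambda\sum_{n\in I_j}\varepsilon_n. \tag{20}$$
*Then (5) does not converge weakly to $0$ for any $x_1$.*

*Proof.* Clearly $S$ is nonexpansive and $F(S)=[0,v]$. For $\lambda\in[0,1]$, the point $T(s)(\lambda v)$ is within $\lambda R$ of $0$ and within $(1-\lambda)R$ of $u(s)$. It must equal $\lambda u(s)$. Thus $\Theta=\{0\}$, and
$$w_n=\lambda_nK_{t_n}v,\qquad\lambda_n=\min\{1,\|x_n\|/R\}.$$

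Suppose that $x_n\rightharpoonup0$. By (5), $w_n\rightharpoonup0$. Since $\langle K_{t_n}v,q\rangle\to\|q\|^2$, it follows that $\lambda_n\to0$.

Fix a large $j$, and put
$$\xi_n=\frac{\langle x_n,g_j\rangle}{R^2},\qquad\beta_n=1-\frac{\langle K_{t_n}v,g_j\rangle}{R^2}=\frac1{2R^2t_n}\int_0^{t_n}\|u(s)-g_j\|^2ds.$$
For $n\ge\min I_j$ we have $|\xi_n|\le\lambda_n$, and hence
$$
\begin{aligned}
\xi_{n+1}-\xi_n&\ge(1-\gamma_n)\big[(1-\varepsilon_n)(1-\beta_n)\lambda_n+\tfrac12\varepsilon_n-\xi_n\big]\\
&\ge\tfrac12(1-c_2)\varepsilon_n-(\varepsilon_n+\beta_n)\lambda_n.
\end{aligned}
$$
Let $\ell_j=\sup_{n\ge\min I_j}\lambda_n$. Summation and (20) give
$$2\ell_j\ge\Big[\frac{1-c_2}2-\Big(1+\frac\Lambda{2R^2}\Big)\ell_j\Big]\sum_{n\in I_j}\varepsilon_n.$$
This is impossible, because $\ell_j\to0$. □

We can now prove the convergence theorem.

**Theorem 15.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $\Gamma$ be a nonexpansive semigroup on $C$ and $S:C\to C$ a nonexpansive mapping with $\Theta=F(\Gamma)\cap F(S)\ne\emptyset$. Let $D:C\to H$ be strongly monotone and Lipschitzian. Assume (C1)–(C3) and one of the following:*

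- *(i) $F(\Gamma)$ is of type I;*
- *(ii) $F(\Gamma)$ is affine and $\sup\varepsilon_nt_n<\infty$;*
- *(iii) $\varepsilon_nt_n\to0$;*
- *(iv) $\Gamma$ is a subgradient flow;*
- *(v) $S$ is averaged, or $S(F(\Gamma))\subset F(\Gamma)$.*

*Then the sequence (5) converges strongly to the solution $z$ of (2).*

*Proof.* Discarding finitely many terms, assume $\varepsilon_n\le\min\{\eta/\kappa^2,1/(4\eta)\}$.

*Step 1. The sequence is bounded.* The mapping $I-\varepsilon_nD$ has Lipschitz constant at most $1-\eta\varepsilon_n/2$. Therefore
$$\|y_n-z\|\le(1-\eta\varepsilon_n/2)\|x_n-z\|+\varepsilon_n\|Dz\|,$$
and $\|x_{n+1}-z\|\le\max\{\|x_n-z\|,2\|Dz\|/\eta\}$. In particular, $M=\sup\|Dw_n\|$ is finite, and $\|y_n-w_n\|\le M\varepsilon_n$.

*Step 2. The basic estimate.* Put
$$a_n=\|x_n-z\|^2,\qquad d_n=a_n-\|w_n-z\|^2\ge0,\qquad\Delta_n=\tfrac12d_n+c_1\|x_n-y_n\|^2.$$
Strong monotonicity gives
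$$\|y_n-z\|^2\le(1-2\eta\varepsilon_n)(a_n-d_n)+2\varepsilon_n\langle Dz,z-w_n\rangle+M^2\varepsilon_n^2.$$
Substitute this into the identity
$$a_{n+1}=\gamma_na_n+(1-\gamma_n)\|y_n-z\|^2-\gamma_n(1-\gamma_n)\|x_n-y_n\|^2.$$
With $\mu_n=2\eta(1-\gamma_n)\varepsilon_n$, we obtain
$$a_{n+1}\le(1-\mu_n)a_n+\mu_n\chi_n,\qquad2\eta\chi_n=2\langle Dz,z-w_n\rangle+M^2\varepsilon_n-\frac{\Delta_n}{\varepsilon_n}. \tag{21}$$

*Step 3. We have $\limsup\chi_n\le0$.* We argue along a subsequence, in the spirit of Maingé [12]. Suppose that $\chi_n\ge\delta>0$ along a subsequence, on which we may assume $x_n\rightharpoonup\omega$. Then (21) forces $\Delta_n=O(\varepsilon_n)$ there. Hence
$$x_n-w_n\to0,\qquad t_nd_n=O(\varepsilon_nt_n).$$
The corresponding case of Lemma 10, with $p=z$, gives $\omega\in\Theta$. Along this subsequence, (2) now yields
$$\limsup\eta\chi_n\le\langle Dz,z-\omega\rangle\le0,$$
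a contradiction. By Lemma 4, $x_n\to z$. □

For the converse we use the following condition:

- (W) $\sum_{n\in I_j}1/t_n\to\infty$ for every sequence of windows $I_j$.

It holds if $\varepsilon_nt_n\to0$. It fails if $\liminf\varepsilon_nt_n>0$, as windows with $1\le\sum_{n\in I_j}\varepsilon_n\le2$ show.

**Theorem 16.** *Let $E\subset H$ be nonempty, closed, and convex, and assume (C1)–(C3). Suppose that either*

- *(a) $E$ is of type III and (W) fails, or*
- *(b) $E$ is of type II and $\varepsilon_nt_n\to\infty$.*

*Then there are a nonexpansive semigroup $\Gamma$ on $H$ with $F(\Gamma)=E$, a nonexpansive mapping $S:H\to H$, and $D=I-q$ with $q\in E$, such that $\Theta$ is a singleton and (5) does not converge weakly to its element for any $x_1$. In case (a), these data depend only on $E$.*

*Proof.* (a) Translate a corner pair to $(0,q)$. Take $u$ and $\Gamma$ from Lemmas 11 and 12. Then $\int_0^\infty\|u(s)-q\|^2ds<\infty$. Since (W) fails, $\sum_{n\in I_j}1/t_n$ is bounded on some sequence of windows. Thus (20) holds with $g_j=q$, and Lemma 14 applies.

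(b) Assume $0\in E$ and choose a unit vector $q\in E$. We construct $\sigma$ with $\sigma(s_j)=j$ and slope $\theta_j$ on $[s_j,s_{j+1}]$, where $s_{j+1}=s_j+1/\theta_j$. Start with $s_0=0$ and $\theta_0=1$. Given $s_j$, $j\ge1$, choose a finite integer interval $I_j\subset[j,\infty)$ such that
$$\sum_{n\in I_j}\varepsilon_n\ge1,\qquad s_j\le\varepsilon_nt_n\quad(n\in I_j).$$
Then choose $\theta_j\in(0,\theta_{j-1}]$ with $(\theta_jt_n)^2\le\varepsilon_n$ on $I_j$.

Lemma 13 gives a semigroup with the orbit $u=q+\psi\circ\sigma$. Put $g_j=q+\psi(j)$. Here $R^2=2$ and $\langle u(s),q\rangle=\langle g_j,q\rangle=1$. We have $\|u(s)-g_j\|^2\le2$ for all $s$. For $s\ge s_j$, concavity also gives
$$\|u(s)-g_j\|^2\le2(\sigma(s)-j)^2\le2\theta_j^2s^2.$$
Consequently, for $n\in I_j$,
$$\frac1{t_n}\int_0^{t_n}\|u(s)-g_j\|^2ds\le\frac{2s_j}{t_n}+2\theta_j^2t_n^2\le4\varepsilon_n.$$
Lemma 14 completes the proof. □

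Theorems 15 and 16 together give the announced classification.

**Theorem 17.** *Let $E$ be a nonempty closed convex subset of a real Hilbert space. Assume (C1)–(C3) and $\varepsilon_nt_n\to L\in[0,\infty]$. The control sequences are admissible for $E$ if and only if $E$ is of type I, or $E$ is of type II and $L<\infty$, or $E$ is of type III and $L=0$.*

In finite dimensions, the limit $L$ need not be assumed to exist.

**Theorem 18.** *Let $E\subset\mathbb R^d$ be nonempty, closed, and convex, and assume (C1)–(C3). The control sequences are admissible for $E$ if and only if $E$ has no corner pair or (W) holds.*

*Proof.* Type II does not occur. By Theorems 15(i) and 16(a), it remains to prove convergence under (W). Steps 1 and 2 of the proof of Theorem 15 apply. In particular, for some constant $M_1$,
$$(1-c_2)\Delta_k\le a_k-a_{k+1}+M_1\varepsilon_k.$$

Fix $\delta>0$. For large $n$, let $I_n$ be the shortest integer interval ending at $n$ with $\sum_{k\in I_n}\varepsilon_k\ge\delta$. Then $\min I_n\to\infty$, and this sum is eventually at most $2\delta$. Hence $\sum_{k\in I_n}\Delta_k$ is bounded. By (W), there are $k(n)\in I_n$ with
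$$t_{k(n)}\Delta_{k(n)}\le\frac{\sum_{k\in I_n}\Delta_k}{\sum_{k\in I_n}1/t_k}\to0.$$
Lemma 10(iii) and compactness give $\operatorname{dist}(x_{k(n)},\Theta)\to0$.

For $p\in\Theta$, we have $\|x_{k+1}-p\|\le\|x_k-p\|+M\varepsilon_k$. It follows that
$$\limsup_{n\to\infty}\operatorname{dist}(x_n,\Theta)\le2M\delta.$$
Since $\delta$ is arbitrary, $\operatorname{dist}(w_n,\Theta)\le\operatorname{dist}(x_n,\Theta)\to0$. By (2), $\limsup\langle Dz,z-w_n\rangle\le0$. Now (21) and Lemma 4 give $x_n\to z$. □

**Remark 19.** In infinite dimensions, for sets of types II and III, we do not obtain a necessary and sufficient condition when $\varepsilon_nt_n$ has no limit. Theorems 15 and 16 still apply to such sequences, but leave a gap. Our convergence proofs also use the lower bound $\gamma_n\ge c_1>0$, so they do not cover the unrelaxed method.
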